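# Tighter Certificates Need More Data: The Sample Complexity of Provably Robust Nearest Prototype Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal adversarial perturbation of a Euclidean nearest prototype classifier (NPC) can be computed in polynomial time. Voráček and Hein (2022) evaluate with this exact radius, but train with a lower bound that compares only two prototypes at a time. We determine the statistical price of tightening their bound. For $m$ prototypes in $\mathbb R^d$, the certificate that keeps $k\le\min\{m,d\}$ constraints of the exact problem has VC dimension $\Theta(mdk\log(2m/k))$. The lower bound also holds for every sound approximation within a fixed factor. At small target error and up to a logarithm, the same quantity governs the sample complexity of the best training algorithm that returns $m$ prototypes. Passing from the pairwise bound to the exact radius therefore costs a factor $\min\{m,d\}$ in samples, up to logarithms. For generalization from training certificates to test robustness, this factor persists at constant radius and with slack.

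## 1. Introduction

Small changes of the input can alter the decision of a classifier (Szegedy et al., 2014). A certificate rules this out by bounding the distance to the nearest adversarial example from below, and certified training maximizes that bound on the training set. Loose certificates are usually accepted because tight ones are expensive. This suggests using the tightest certificate one can afford.

Nearest prototype classifiers are a good place to test this view, since even the exact radius is tractable. Saralajew et al. (2020) certify them with the triangle inequality, and Wang et al. (2019) compute the exact Euclidean radius by quadratic programming. Voráček and Hein (2022) relax these programs to a single constraint, train with the resulting pairwise bound, and classify the computational cost of both problems. We ask what happens to generalization when more constraints are kept.

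Margin bounds for the clean error of NPC go back to Crammer et al. (2002). For the robust error, Cullina et al. (2018) and Montasser et al. (2019) built special classes whose robust VC dimension far exceeds the standard one. The latter also showed that learners which stay inside the class can fail. Learners that may leave the class need a number of samples only linear in the standard VC dimension (Montasser, 2026; Hanneke & Shaeiri, 2026), which is $O(md\log m)$ for NPC. Filmus et al. (2026) give general upper bounds for geometrically definable classes.

The closest geometric results concern polyhedra. Gottlieb et al. (2021) distinguish the margin of a polyhedron from its envelope, which correspond to the pairwise bound and the exact radius. They transfer bounds from the first to the second under extra conditions. Kupavskii (2020) bounds the VC dimension of $m$-vertex polytopes by $O(md^2\log m)$, and a recent preprint (arXiv:2612.18511) gives lower-bound constructions for that class. Section 2.2 explains the relation to our problem.

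**Contributions:** we show that the pairwise bound cannot be tightened for free. Table 1 summarizes the results.

A) We determine, up to constant factors, the VC dimension of every level between the pairwise bound and the exact radius.

B) We prove a matching lower bound on the sample complexity of *every* training algorithm with the same prototype budget. No choice of loss, regularizer or optimizer avoids it.

C) We give an example at radius $0.3$ in the unit ball in which an NPC is exactly robust on $\Omega(m\min\{m,d\})$ training points and classifies all test points correctly, yet 99% of the test points are arbitrarily close to an adversarial example. With the pairwise bound, $\tilde O(m)$ training points exclude this. For $m\ge d$ the example is optimal up to logarithms.

| certificate | VC dimension | samples for robust error $\eta$, best algorithm | samples for generalization at constant radius and slack |
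|---|---|---|---|
| pairwise | $\Theta(md\log m)$ | $\tilde\Theta(md/\eta)$ | $\tilde\Theta(m)$ |
| level $k\le d$ | $\Theta(mdk\log\frac{2m}{k})$ | $\tilde\Theta(mdk/\eta)$ | $\Omega(mk)$ |
| exact | $\Theta(md^2\log\frac{2m}{d})$ | $\tilde\Theta(md^2/\eta)$ | $\tilde\Theta(md)$ |

*Table 1. Statistical complexity for $32\ln m\le d\le m$ and $\eta\le 1/(4m^2d)$. A tilde hides logarithmic factors.*

## 2. Sample Complexity of Provably Robust NPC

An NPC consists of at most $m$ prototypes $w_i\in\mathbb R^d$, each labelled $+$ or $-$. Both the classifier and the threat model use the Euclidean distance. For a point $z$ with label $y$, let $I_y$ index the prototypes with label $y$ and $I_y^c$ the others. Throughout $m,d\ge100$, and implied constants are absolute unless stated otherwise.

### 2.1. From the pairwise bound to the exact radius

For $A\subseteq I_y$ and $j\in I_y^c$ put
$$U_{A,j}=\{x\in\mathbb R^d : \|x-w_j\|\le\|x-w_i\|\ \text{ for all } i\in A\}.$$

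**Definition 2.1.** The **exact radius** and the **level-$k$ certificate** of a labelled point $z$ are
$$\epsilon(z)=\min_{j\in I_y^c}\operatorname{dist}(z,U_{I_y,j}),\qquad c_k(z)=\min_{j\in I_y^c}\ \max_{A\subseteq I_y,\ |A|\le k}\operatorname{dist}(z,U_{A,j}).$$

Thus $\epsilon(z)\ge r$ means that, throughout the open ball of radius $r$ around $z$, all nearest prototypes have label $y$. We have $c_1\le c_2\le\dots\le\epsilon$. The first level is the min–max bound in the training objective of Voráček and Hein. For $k\ge\min\{m,d\}$ we have $c_k=\epsilon$ (see App. C). We write
$$\kappa=\min\{k,m,d\},\qquad D_k=md\,\kappa\log_2(2m/\kappa).$$

### 2.2. The VC dimension of the certificates

For a certificate $c$ and $r>0$, let $\mathrm{VC}(c,r)$ be the VC dimension of the sets $\{z: c(z)\ge r\}$ as the NPC varies. It determines how many samples are needed for certified training accuracy and certified test accuracy to be close for all NPC simultaneously.

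**Theorem 2.2.** *For all $k\ge1$ and $r>0$,*
$$\mathrm{VC}(c_k,r)=\Theta(D_k).$$
*Moreover, $\mathrm{VC}(c,r)=\Omega(D_k)$ for every certificate with $\gamma c_k\le c\le\epsilon$, where $\gamma\in(0,1)$ may depend arbitrarily on $m,d,k$.*

The upper bound adapts the counting argument of Kupavskii (2020). His class is also related to the top level. A unit vector has distance $1$ from a polyhedral cone exactly when it lies in the cone generated by the outer normals. Lower bounds for vertex-bounded polytopes therefore transfer to $\mathrm{VC}(\epsilon,r)$, and we claim no priority for that case when $m\ge d$. Applied in dimension $k$, this transfer can give at most $O(mk^2\log m)$ for level $k$. It does not address Theorem 2.4 or Section 3.

### 2.3. A lower bound for every training algorithm

A large VC dimension of the robust loss shows only that *some* NPC overfits. A good training algorithm might avoid such NPC. We show that it cannot.

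**Definition 2.3.** Fix $r>0$. A distribution on labelled points is **$k$-certifiable** if some NPC with at most $m$ prototypes has $c_k\ge r$ almost surely. Let $n_k(\eta)$ be the least sample size for which some algorithm, on every $k$-certifiable distribution, returns with probability at least $0.9$ an NPC with at most $m$ prototypes and $\mathbb P(\epsilon(z)<r)\le\eta$.

The algorithm may be randomized and computationally unbounded, and its output is judged by the exact radius. By scaling, $n_k$ does not depend on $r$.

**Theorem 2.4.** *For all $k\ge1$ and $0<\eta\le1/(4m^2d)$,*
$$\Omega\!\left(\frac{D_k}{\eta}\right)\le n_k(\eta)\le O\!\left(\frac{D_k}{\eta}\log\frac1\eta\right).$$
*The upper bound is attained by returning any NPC with $c_k\ge r$ on the training set.*

For $k=1$, this says that maximizing the pairwise objective capped at $r$ is nearly sample-optimal on the distributions it can certify. Any method that handles all exactly robust NPC needs about $\min\{m,d\}$ times as many samples.

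### 2.4. How the lower bounds are constructed

Both lower bounds come from one family of classifiers.

**Proposition 2.5.** *Let $k\ge1$ and $\gamma\in(0,1)$. For some $N=\Omega(D_k)$ there are labelled points $z_{t,0},z_{t,1}$ for $t\in[N]$, a nonempty set of at most $2m^2d$ labelled points called anchors, and NPC $W_\sigma$ for $\sigma\in\{0,1\}^N$, such that:*

1. *$W_\sigma$ has $c_k\ge1$ at every anchor and every $z_{t,\sigma_t}$.*
2. *$W_\sigma$ has $\epsilon<\gamma$ at every $z_{t,1-\sigma_t}$.*
3. *Every NPC with at most $m$ prototypes and $\epsilon\ge1$ at all anchors has $\min\{\epsilon(z_{t,0}),\epsilon(z_{t,1})\}<\gamma$ for at least $0.9N$ indices $t$.*

The prototypes store $\Theta(md)$ pairs $(\alpha,\alpha^2)$. A test point selects one pair and one digit position. Finding an adversarial example then amounts to solving a linear system that is feasible exactly when this digit of $\alpha$ has a given value. Reading digits is the bit-extraction method for neural networks (see Bartlett et al., 2019). Our system folds a parabola, in the spirit of Ben-Tal and Nemirovski (2001) and Yarotsky (2017).

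Property 3 follows the scheme of Montasser et al. (2019), in which every hypothesis must fail somewhere. Here the class is given, so we have to enforce this through the data. A learner could escape by storing pairs just below the parabola. The anchors use the curvature of the Euclidean ball to prevent it.

For sufficiently small $r$, both lower bounds also hold with the box constraint $x\in[0,1]^d$, because the prototypes and all balls involved can be scaled into the box.

## 3. Certification with Slack

The construction above needs high precision. It is therefore natural to train at radius $r$ and ask only for radius $r-\gamma$ at test time, as in tolerant learning (Ashtiani et al., 2023). A simple example shows that the gap between the certificates remains.

**Theorem 3.1.** *Let $d\ge32\ln m$ and $k\ge1$. There is a distribution in the unit ball with the following property. For every sample of size $n\le m\kappa/1000$ and every $\delta>0$, some NPC with at most $m$ prototypes has $c_k\ge0.3$ at every training point, has clean test accuracy $1$, and satisfies $\mathbb P(\epsilon(z)\le\delta)\ge0.99$.*

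This NPC is a global maximizer of the level-$k$ training objective capped at $0.3$. Unlike Theorem 2.4, the statement concerns some maximizer rather than every algorithm. The next theorem shows that it is tight at the first level and, for $m\ge d$, at the last.

**Theorem 3.2.** *Let $0<\gamma<r\le1$ and draw $n$ samples from a distribution in the unit ball. Each of the following holds with probability at least $0.9$, simultaneously for all NPC with at most $m$ prototypes.*

*(a) If $c_1\ge r$ on the sample, then $\displaystyle \mathbb P(c_1(z)<r-\gamma)=O\Big(\frac{m\log^2(mn)}{\gamma^2n}\Big)$.*

*(b) If $\epsilon\ge r$ on the sample, then $\displaystyle \mathbb P(\epsilon(z)<r-\gamma)=O\Big(\frac{md\log(md/\gamma)}{n}\Big)$.*

Part (a) uses the random projection method of Arriaga and Vempala (2006). Part (b) rounds each cell in a basis of maximal determinant, an idea from Rothvoß (2013). For NPC it saves a factor of about $d$ over the general tolerant bound of Bhattacharjee et al. (2023), which scales with $d$ times the VC dimension.

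## 4. Conclusion

Each constraint added to the pairwise certificate costs about $md$ in VC dimension and, at small error, a corresponding amount in the sample complexity of the best training algorithm. The pairwise bound therefore has a statistical justification in addition to its speed.

These are worst-case results, and we make no claim about particular data sets. The lower bound of Theorem 2.4 requires inverse-polynomial error and a learner with the same prototype budget as the target. Whether it holds at constant error, or with $2m$ prototypes, remains open.

---

# Appendix

App. A lists the tools, App. B contains the main construction, and App. C to App. F prove the theorems.

## A. Tools

We use three published results.

**(T1)** A family of $s$ real polynomials of degree at most $D$ in $P\ge2$ variables has at most $(50D(1+s/P))^P$ sign patterns (Matoušek, 2002, Section 6.2).

**(T2)** For $d\ge4$, intersections of $m-1$ halfspaces in $\mathbb R^d$ have VC dimension $\Omega(md\log m)$ (Csikós et al., 2019).

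**(T3)** For a class of VC dimension $D$, with probability at least $0.9$ every set in the class that contains a sample of size $O(D\eta^{-1}\log(1/\eta))$ has measure at least $1-\eta$ (Blumer et al., 1989).

We also use the standard fact that polyhedra are Voronoi cells. Let $U$ be an intersection of at most $m-1$ closed halfspaces $H_i$, with nonempty interior. Put a prototype labelled $-$ at an interior point, and prototypes labelled $+$ at its reflections in the bounding hyperplanes. We call this *the NPC of $U$*. Its bisectors are the given hyperplanes, so for a point labelled $+$,
$$\epsilon(z)=\operatorname{dist}(z,U),\qquad c_k(z)=\max_{|A|\le k}\operatorname{dist}\Big(z,\bigcap_{i\in A}H_i\Big).$$
For a point of $U$ labelled $-$, both quantities equal the distance to the nearest bounding hyperplane.

Duplicating a prototype changes neither $c_k$ nor $\epsilon$. In upper bounds we may therefore assume exactly $m$ prototypes.

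## B. Proof of Proposition 2.5

**The case $k<100$.** Here $D_k=O(md\log m)$. Take points $x_0,\dots,x_N$ shattered as in (T2). For each $\sigma$, choose a polyhedron that contains $x_0$ and exactly those $x_t$, $t\geq 1$, with $\sigma_t=1$. Shift the hyperplanes slightly so that they avoid all the points, and scale so that all point–hyperplane distances are at least $1$.

Let $W_\sigma$ be the NPC of this polyhedron. Put $z_{t,0}=(x_t,+)$ and $z_{t,1}=(x_t,-)$, and use the single anchor $(x_0,-)$. Properties 1 and 2 are immediate. Property 3 holds because no NPC is correct for both labels of one point.

From now on $k\ge100$, so $\kappa\ge100$. Put
$$S=\lfloor\kappa/20\rfloor,\quad B=\Big\lfloor\log_4\frac{m}{5S}\Big\rfloor\ge1,\quad E=SB,\quad J=\lfloor m/5\rfloor,\quad L=\lfloor d/4\rfloor .$$
The indices $t$ are the triples $(j,l,e)$ with $j\in[J]$, $l\in[L]$ and $0\le e\le E-2$. Since $S\ge5$ and $B\ge\frac12\log_4(4m/\kappa)$, their number is $N=JL(E-1)=\Omega(D_k)$.

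### B.1. A linear system that reads digits

For an integer $Q\ge1$ and $x\in[0,1]$, let $T_Q(x)=\operatorname{dist}(Qx,2\mathbb Z)$. Then $T_Q\circ T_{Q'}=T_{QQ'}$. The distances from $Qx$ to the nearest even and the nearest odd integer in $\{0,\dots,Q\}$ are $T_Q(x)$ and $1-T_Q(x)$.

For integers $0\le a\le Q$ define
$$g_{Q,a}(\xi,\zeta)=Q(Q-a)\,\xi+Qa\,\zeta-a(Q-a).$$
This affine function is nondecreasing in both arguments. Expanding gives
$$g_{Q,a}\big(x^2+\Delta,\ (1-x)^2+\Delta\big)=(Qx-a)^2+Q^2\Delta. \tag{1}$$

Let $\alpha,\beta\in[0,1]^{J\times2L}$ have rows $\alpha_j,\beta_j$, and let $\mu\in\mathbb R^{2L}$. We consider the following constraints on $u=(\xi_0,\zeta_0,\dots,\xi_S,\zeta_S)$. Each belongs to a group and has an integer tag.

- **Group $0$, tag $j\in[J]$:** $\ \xi_0\le\langle\beta_j,\mu\rangle$ and $\zeta_0\le\xi_0+1-2\langle\alpha_j,\mu\rangle$.
- **Group $s\in[S]$, tag $\tau\in\{0,\dots,B\}$:** with $Q=4^\tau$ and $0\le a\le Q$, the constraints $\xi_s\le g_{Q,a}(\xi_{s-1},\zeta_{s-1})$ for even $a$, and $\zeta_s\le g_{Q,a}(\xi_{s-1},\zeta_{s-1})$ for odd $a$.
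- **Group $S+1$:** $\ \xi_S\ge\frac18$ (tag $0$), $\ \zeta_S\ge\frac18$ (tag $1$), and $\xi_S+\zeta_S\ge2$ (tag $2$).

Since $\sum_{\tau=0}^B(4^\tau+1)\le2\cdot4^B$, there are at most $2J+2S4^B+3\le m-2$ constraints.

A *query* is a tuple $q=(j,l,e,b)$ with $j\in[J]$, $l\in[2L]$, $0\le e\le E$ and $b\in\{0,1,2\}$. It sets $\mu$ to the $l$-th unit vector and selects the constraints with tag $\tau_s$ in group $s$. Here $\tau_0=j$, $\tau_{S+1}=b$, and $\tau_1,\dots,\tau_S\in\{0,\dots,B\}$ are fixed numbers with sum $e$. The query is *feasible* if its selected constraints have a common solution. Write $\Delta_{jl}=\beta_{jl}-\alpha_{jl}^2$.

**Lemma B.1.** *The selected constraints of groups $0,\dots,S$ have a solution $u^*$ such that two constraints from each group already imply $u\le u^*$. With $T=T_{4^e}(\alpha_{jl})$,*
$$\xi_S^*=T^2+16^e\Delta_{jl},\qquad \zeta_S^*=(1-T)^2+16^e\Delta_{jl}.$$
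*The query is feasible if and only if $u^*$ satisfies the selected constraint of group $S+1$. Otherwise $2S+3$ selected constraints are inconsistent.*

*Proof.* Group $0$ has the largest solution $(\alpha_{jl}^2+\Delta_{jl},\,(1-\alpha_{jl})^2+\Delta_{jl})$. Suppose the largest pair at stage $s-1$ is $(x^2+\Delta,(1-x)^2+\Delta)$ with $x\in[0,1]$. By monotonicity and (1), the largest pair at stage $s$ is
$$\big(T_Q(x)^2+Q^2\Delta,\ (1-T_Q(x))^2+Q^2\Delta\big).$$
The minimizing even $a$ and the minimizing odd $a$ suffice for this upper bound. Induction gives the formula. The last two claims follow because the constraints of group $S+1$ are preserved when $u$ increases. ∎

The map $T_4$ sends each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. Given $\sigma$, we can therefore choose $\alpha_{jl}$ for $l\le L$, by taking successive preimages, so that for all $e\le E-2$,
$$T_{4^e}(\alpha_{jl})\in[0,\tfrac14]\ \text{ if }\sigma_{(j,l,e)}=0,\qquad T_{4^e}(\alpha_{jl})\in[\tfrac34,1]\ \text{ if }\sigma_{(j,l,e)}=1 .$$
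Set $\alpha_{j,L+l}=(1-\alpha_{jl}^2)^{1/2}$, and let $\beta$ be the entrywise square of $\alpha$. We call these *the matrices of $\sigma$*. They satisfy
$$\Delta=0,\qquad \|\alpha_j\|_2^2=\sum_l\beta_{jl}=L. \tag{2}$$
By Lemma B.1, for these matrices the query $(t,\sigma_t)$ is infeasible and $(t,1-\sigma_t)$ is feasible. The queries $(j,l,E,2)$ with $l\in[2L]$, which we call *checks*, are infeasible too.

**Lemma B.2.** *Let $\alpha,\beta\in[0,1]^{J\times2L}$ be any matrices for which all checks are infeasible and $\sum_l\Delta_{jl}\ge-16^{-E}$ for every $j$. Then for at least $0.9N$ indices $t$, one of the queries $(t,0)$ and $(t,1)$ is feasible.*

*Proof.* Fix $j$. Infeasibility of the checks gives $16^E\Delta_{jl}<1$. The $2L$ numbers $1-16^E\Delta_{jl}$ are thus positive, and their sum is at most $2L+1$. At most $(2L+1)/33\le L/11$ of them exceed $33$.

For every other $l$ and every $e\le E-2$, we get $16^e\Delta_{jl}\ge-32/256=-\frac18$. Since $\max\{T^2,(1-T)^2\}\ge\frac14$, one of $\xi_S^*,\zeta_S^*$ is at least $\frac18$. ∎

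### B.2. From the system to a classifier

Let $v=(\mu,\pi_0,\dots,\pi_{S+1},\pi)$, where each $\pi_s$ and $\pi$ is a polynomial of degree at most two, stored as three coefficients. We write points as $x=(\omega,v,u)$ with $\omega\in\mathbb R$. This uses $2L+5S+12\le d$ coordinates. We pad $u$ with unused coordinates to reach $d$, and pad $u^*$ with zeros.

Number the constraints starting from $1$. If constraint $i$ has group $s$ and tag $\tau$, put
$$F_i(v,u)=(\text{slack of constraint }i)+\pi_s(\tau)+\pi(i).$$
For the remaining $i\le m-2$ put $F_i=\pi(i)$. All $F_i$ are affine in $(v,u)$. Each entry of $\alpha$ or $\beta$ occurs in exactly one coefficient of exactly one $F_i$, and in no constant term.

Encode a query $q$ by the vector $v_q$ consisting of its $\mu$, the polynomials $\pi_s(\tau)=\Lambda(\tau-\tau_s)^2$, and $\pi=0$. This leaves the selected constraints unchanged and relaxes all others by at least $\Lambda$. There is an $R>0$ with $\|u^*\|_2\le R$ for all queries and all $\alpha,\beta$. We can therefore fix $\Lambda$ so that, for all $\alpha,\beta$,
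$$q\text{ feasible}\quad\Longrightarrow\quad F_i(v_q,u^*)\ge0\ \text{ for all } i\ge1. \tag{3}$$

Suppose $q$ is infeasible for the matrices of some $\sigma$. By Lemma B.1 and Farkas' lemma, some convex combination $\bar F$ of at most $2S+3$ of the $F_i$ is independent of $u$ and negative at $v_q$. There are finitely many pairs $(\sigma,q)$. So we can fix $\delta\in(0,1)$ such that, for all of them,
$$\bar F(v)+\delta+\pi(0)<0\qquad\text{whenever }\|v-v_q\|_2\le\delta. \tag{4}$$

Put $F_0=\delta+\pi(0)$, $\chi_0=-1$, and $\chi_i=1$ for $i\ge1$. Let $\lambda=2R/\gamma$, and let $M$ be a large number chosen last. We use the norm
$$\|x\|^2=\frac{\omega^2}{M^2}+\frac{\|v\|_2^2}{\delta^2}+\frac{\|u\|_2^2}{\lambda^2},$$
which is the Euclidean norm after rescaling the axes. In the rest of App. B, distances and reflections refer to this norm. Constants in $O(\cdot)$ may depend on $m,d,k,\gamma$, but not on $M$ or on any classifier.

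For affine $G$, the distance from $x$ to the hyperplane $\chi_i\omega=G(v,u)$ is $|\chi_i\omega-G(v,u)|/h(G)$, where
$$h(G)^2=M^2+\delta^2\|\nabla_vG\|_2^2+\lambda^2\|\nabla_uG\|_2^2. \tag{5}$$

Write $F_i^\sigma$ for $F_i$ with the matrices of $\sigma$. Let $W_\sigma$ be the NPC of
$$U_\sigma=\{x:\ \chi_i\omega\le F^\sigma_i(v,u)\ \text{ for } i=0,\dots,m-2\}.$$
Its interior is nonempty, as one sees by taking $\pi$ to be a large constant. Give $z_q=(0,v_q,0)$ the label $+$. In particular this defines $z_{t,0}$ and $z_{t,1}$.

*Infeasible queries.* A point that satisfies inequality $0$ and the inequalities occurring in $\bar F$ has $-F_0\le\omega\le\bar F$. By (4), its distance from $z_q$ is at least $1$. These are at most $2S+4\le k$ inequalities, so $c_k(z_q)\ge1$.

*Feasible queries.* For any $\alpha,\beta$, any feasible $q$ and large $M$, (3) shows that $x_q=(-\delta/2,v_q,u^*)$ satisfies
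$$\chi_i\omega\le F_i-\frac\delta2\ \text{ for all } i\geq 0,\qquad \|x_q-z_q\|\le\frac{\delta}{2M}+\frac\gamma2<\gamma. \tag{6}$$

This proves Property 2, and Property 1 at the points $z_{t,\sigma_t}$.

### B.3. The anchors

For $0\le i\le m-2$, let $p_i$ be the vector $(v,u)$ with $\pi(\tau)=10M(\tau-i)^2$ and all other coordinates zero. The linear part of $F_i$ vanishes on $p_i$, while that of every other $F_{i'}$ is at least $10M$ there.

The *probes of $i$* are the following $d+2$ vectors:

- $p_i$ and $2p_i$;
- $p_i+\mathbf e$, for each of the $d-1$ coordinate vectors $\mathbf e$ of the $(v,u)$-space;
- $p_i+\mathbf 1$, where $\mathbf 1$ has $\mu=(1,\dots,1)$ and is zero elsewhere.

For a probe $p$ of $i$, let $F_i^-(p)$ and $F_i^+(p)$ be the minimum and maximum of $F_i^\sigma(p)$ over $\sigma$. Both are $O(1)$. Put $h_i=\max_\sigma h(F_i^\sigma)$, so that $h_i=M+O(1/M)$ by (5).

There are four kinds of anchors.

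- **Outer anchors of $i$**, label $+$: for each probe $p$ of $i$, the point $(\omega,p)$ with $\chi_i\omega=F_i^+(p)+h_i$. Write $a_i$ for the one with $p=p_i$.
- **Inner anchors of $i$**, label $-$: for each probe $p$ of $i$, the point $(\omega,p)$ with $\chi_i\omega=F_i^-(p)-h_i$.
- **Midpoints**, label $-$: the midpoint of each outer anchor of $i$ and each $a_{i'}$ with $i'\ne i$.
- **Check points**, label $+$: the point $z_q$ for each check $q$.

Their number is at most $m(m-1)(d+2)+2JL\le2m^2d$.

We verify Property 1 for them. An outer anchor of $i$ violates inequality $i$ of $U_\sigma$ by at least $h_i$, so it has $c_1\ge1$. An inner anchor of $i$ has slack at least $h_i$ in inequality $i$, and at least $9M-O(1)$ in all others. A midpoint has slack at least $4M-O(1)$ in every inequality. For large $M$, these points therefore have $c_1\ge1$ too. The check points have $c_k\ge1$ by App. B.2.

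### B.4. Proof of Property 3

Let $W$ have at most $m$ prototypes and satisfy $\epsilon\ge1$ at all anchors.

**Step 1: the negative region of $W$ is a polyhedron.** Let $w_i$ be a prototype nearest to $a_i$. It has label $+$. Let $x$ lie in the open unit ball around an outer anchor of $i$, and let $i'\ne i$.

Then $w_{i'}$ is not a nearest prototype of $x$. Otherwise, by convexity of Voronoi cells, it would be a nearest prototype of $(x+a_{i'})/2$. That point is within $1/2$ of a midpoint anchor, which has label $-$.

Taking $x=a_i$ shows that $w_0,\dots,w_{m-2}$ are distinct. Since $W$ also needs a prototype labelled $-$, it has exactly one more prototype $w_-$. So $w_i$ is the only nearest prototype throughout the open unit balls around the outer anchors of $i$.

The halfspace $H_i=\{x:\|x-w_-\|\le\|x-w_i\|\}$ therefore misses these balls. It contains the open unit balls around the inner anchors of $i$. For points labelled $+$, we have $\epsilon(z)=\operatorname{dist}(z,\bigcap_iH_i)$.

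**Step 2: its inequalities have nearly the intended form.** The two anchors over a probe differ only in $\omega$, and the outer one has the larger $\chi_i\omega$. Hence $H_i=\{\chi_i\omega\le G_i(v,u)\}$ for an affine $G_i$. Both anchors are at distance at least $1$ from the bounding hyperplane, so for every probe $p$ of $i$,
$$F_i^-(p)-\big(h_i-h(G_i)\big)\ \le\ G_i(p)\ \le\ F_i^+(p)+\big(h_i-h(G_i)\big). \tag{7}$$
At $p_i$ and $2p_i$ we have $F_i^-=F_i^+=F_i(0)$. Thus (7) and (5) give
$$M\le h(G_i)\le h_i, \tag{8}$$
and the error term in (7) is $O(1/M)$.

The constant term of $G_i$ is $2G_i(p_i)-G_i(2p_i)=F_i(0)+O(1/M)$. Each linear coefficient equals $G_i(p_i+\mathbf e)-G_i(p_i)$. By (7), it is within $O(1/M)$ of the interval spanned by the corresponding coefficients of the $F_i^\sigma$.

Each matrix entry occurs in only one coefficient. We can therefore choose $\alpha,\beta\in[0,1]^{J\times2L}$ such that, for these matrices,
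$$\text{all coefficients of } G_i-F_i \text{ are } O(1/M),\ \text{ for every } i. \tag{9}$$

**Step 3: the stored pairs are not below the parabola on average.** Fix $j$. For the constraint containing $\beta_j$, apply (7) at $p_i+\mathbf 1$. With (2) and (9), this gives
$$\sum_l\beta_{jl}=L+O(1/M).$$
For the constraint $i$ containing $\alpha_j$, the value $h(F_i^\sigma)$ does not depend on $\sigma$, by (2). Hence (8), (5) and (9) give
$$0\ \ge\ h(G_i)^2-h_i^2\ =\ 4\delta^2\big(\|\alpha_j\|_2^2-L\big)+O(1/M).$$
Together these imply $\sum_l\Delta_{jl}\ge-O(1/M)\ge-16^{-E}$ for large $M$.

**Step 4: conclusion.** The vectors $(v_q,u^*)$ are bounded independently of $M$. For large $M$, (6) and (9) therefore show that $x_q\in\bigcap_iH_i$ whenever $q$ is feasible for $\alpha,\beta$. So $W$ has $\epsilon(z_q)<\gamma$ for every such query.

The check points are anchors, so all checks must be infeasible. Lemma B.2 now gives Property 3. ∎

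## C. Proof of Theorem 2.2

**Lower bound.** Scale the construction of Proposition 2.5 by $r/\gamma$. If $\sigma_t=0$, then $W_\sigma$ has $c(z_{t,0})\ge\gamma c_k(z_{t,0})\ge r$. If $\sigma_t=1$, then $c(z_{t,0})\le\epsilon(z_{t,0})<r$. So the $N$ points $z_{t,0}$ are shattered. This applies in particular to $c=c_k$.

**Upper bound.** Fix the prototype labels, a labelled point $z$ and $j\in I_y^c$. For $A\subseteq I_y$, let $G_A$ be the Gram matrix of the vectors $w_i-w_j$, $i\in A$. Let $f_A$ have entries $\frac12(\|z-w_j\|^2-\|z-w_i\|^2)$. We claim that $\max_{|A|\le k}\operatorname{dist}(z,U_{A,j})\ge r$ if and only if some nonempty $A$ with $|A|\le\kappa$ satisfies
$$\det G_A>0,\qquad G_A^{-1}f_A\ge0,\qquad f_A^\top G_A^{-1}f_A\ge r^2. \tag{10}$$

Suppose the projection $x$ of $z$ onto some $U_{A',j}$ with $|A'|\le k$ is at distance at least $r$. By the optimality conditions and Carathéodory's theorem,
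$$z-x=\sum_{i\in A}\lambda_i(w_i-w_j),\qquad\lambda\ge0,$$
where $A\subseteq A'$ consists of active constraints with independent normals. Then $|A|\le\kappa$, $f_A=G_A\lambda$ and $\|z-x\|^2=f_A^\top G_A^{-1}f_A$, which gives (10). Conversely, under (10), the choice $\lambda=G_A^{-1}f_A$ satisfies the optimality conditions for $U_{A,j}$.

This proves the claim. It also shows that $c_k=\epsilon$ for $k\ge\min\{m,d\}$.

After clearing denominators, (10) is decided by the signs of at most $\kappa+2$ polynomials of degree at most $2\kappa+2$ in the $md$ prototype coordinates. For $N$ points we need at most $s=Nm(\kappa+2)(em/\kappa)^\kappa$ polynomials. If the points are shattered, (T1) gives
$$2^N\le2^m\Big(50(2\kappa+2)\big(1+\tfrac{s}{md}\big)\Big)^{md}.$$
Put $\nu=N/(md)$. Since $(2m/\kappa)^\kappa\ge m$, we obtain $\nu\le\log_2(1+\nu)+O(\kappa\log(2m/\kappa))$. Hence $N=O(D_k)$. ∎

## D. Proof of Theorem 2.4

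The upper bound follows from (T3), Theorem 2.2 and $c_k\le\epsilon$.

For the lower bound take $r=1$ and apply Proposition 2.5 with $\gamma=\frac12$. Let $P_\sigma$ put mass $8\eta/N$ on each $z_{t,\sigma_t}$ and spread the rest uniformly over the anchors. By Property 1, $P_\sigma$ is $k$-certifiable. Each anchor has mass at least $(1-8\eta)/(2m^2d)>\eta$.

Choose $\sigma$ uniformly and run any algorithm on $n\le N/(32\eta)$ samples. Say that its output *fails* at $z$ if $\epsilon(z)<1$. Define two indicators:

- $Y_t=1$ if the output fails at an anchor or at $z_{t,\sigma_t}$;
- $Z_t=1$ if it fails at no anchor and at neither of $z_{t,0},z_{t,1}$.

By Property 3, always $\sum_tZ_t\le N/10$.

With probability at least $3/4$, the point with index $t$ is never drawn. Given this event, the output is independent of $\sigma_t$, so $Y_t+Z_t\ge1$ with conditional probability at least $1/2$. The average $Y=\frac1N\sum_tY_t$ therefore has $\mathbb EY\ge\frac38-\frac1{10}$. Since $Y\le1$,
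$$\mathbb P\big(Y>\tfrac18\big)\ge\mathbb EY-\tfrac18\ge0.15 .$$

If $Y>\frac18$, the output fails at an anchor or at more than $N/8$ points of mass $8\eta/N$. In both cases its robust error exceeds $\eta$. For some $\sigma$ this happens with probability at least $0.15$, so $n_k(\eta)>N/(32\eta)$. ∎

## E. Proof of Theorem 3.1

Put $J=\lfloor m/2\rfloor$ and $L=\min\{k,\lfloor\min\{m,d\}/3\rfloor\}$, so that $JL\ge m\kappa/10$. Choose unit vectors $v_1,\dots,v_J\in\mathbb R^{d-L-1}$ with pairwise inner products at most $1/2$. Normalized random sign vectors work, since by Hoeffding's inequality they fail with probability at most $J^2e^{-d/16}<1$.

The distribution is uniform on the points $z_{jl}=(\mathbf e_l,v_j,0)/\sqrt2$ for $j\in[J]$ and $l\in[L]$, all labelled $+$. Given a sample, let $S_j$ be the set of $l$ for which $z_{jl}$ was drawn. Take the NPC of the polyhedron $U$ of points $(u,v,\omega)$ with
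$$u_l\ge0\quad(l\in[L]),\qquad \langle v_j,v\rangle+\frac12\sum_{l\in S_j}u_l\le\frac1{\sqrt2}\quad(j\in[J]),\qquad\omega\ge\delta .$$
It has nonempty interior and $L+J+1\le m-1$ inequalities. No data point lies in $U$, so the clean accuracy is $1$.

If $l\in S_j$, then inequality $j$ and at most $L-1$ sign constraints imply $\langle v_j,v\rangle+u_l/2\le1/\sqrt2$. The point $z_{jl}$ violates this by $1/(2\sqrt2)$, and the normal has length $\sqrt5/2$. Hence $c_k(z_{jl})\ge1/\sqrt{10}>0.3$.

If $l\notin S_j$, then $z_{jl}+(0,0,\delta)\in U$. Indeed, inequality $j$ holds with equality, and for $j'\ne j$ the left side is at most $(\frac12+\frac12)/\sqrt2$. So $\epsilon(z_{jl})\le\delta$. These points have mass at least $1-n/(JL)\ge0.99$. ∎

## F. Proof of Theorem 3.2

### F.1. The pairwise bound

Put $b_i=-\|w_i\|^2/2$. For $r>0$, we have $c_1(z)\ge r$ if and only if for every $j\in I_y^c$ there is an $i\in I_y$ with $w_i\ne w_j$ and
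$$\langle w_i-w_j,z\rangle+b_i-b_j\ge r\|w_i-w_j\|.$$

Let $\Phi\in\mathbb R^{h\times d}$ have independent $N(0,1/h)$ entries, independent of the data, with $h=\lceil C\gamma^{-2}\log(mn)\rceil$. A *sketch* consists of $m$ labelled pairs $(\tilde w_i,\tilde b_i)\in\mathbb R^{h+1}$. It *accepts* $z$ if for every $j\in I_y^c$ there is an $i\in I_y$ with
$$\langle\tilde w_i-\tilde w_j,\Phi z\rangle+\tilde b_i-\tilde b_j>(r-\gamma/2)\|\tilde w_i-\tilde w_j\|.$$
Each such inequality is decided by the signs of two polynomials of degree at most two. By (T1), for fixed $\Phi$ the sketches produce at most $\Pi=(mn)^{O(mh)}$ acceptance patterns on $2n$ points.

Fix an NPC and $2n$ points in the unit ball. By the Johnson–Lindenstrauss lemma and polarization, with probability at least $1/2$ all differences $a=w_i-w_j$ and all these points satisfy
$$|\langle\Phi a,\Phi z\rangle-\langle a,z\rangle|\le\tfrac\gamma5\|a\|,\qquad \big|\|\Phi a\|-\|a\|\big|\le\tfrac\gamma5\|a\| .$$
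In that case the sketch $(\Phi w_i,b_i)$ accepts the points with $c_1\ge r$ and rejects those with $c_1<r-\gamma$.

Let $\eta\ge8/n$. Suppose some NPC has $c_1\ge r$ on the sample and $\mathbb P(c_1<r-\gamma)>\eta$. With probability at least $1/2$, a second sample of size $n$ contains at least $\eta n/2$ points with $c_1<r-\gamma$. So with probability at least $1/4$, some sketch accepts the whole first sample and rejects at least $\eta n/2$ points of the second.

By randomly swapping points between the two samples, the last event has unconditional probability at most $\Pi\,2^{-\eta n/2}$. The original event thus has probability at most $4\Pi\,2^{-\eta n/2}$. This is below $0.1$ for some $\eta=O(mh\log(mn)/n)$. ∎

### F.2. The exact radius

**Lemma F.1.** *For $\gamma\in(0,1)$, the NPC with $m$ prototypes can be divided into $(md/\gamma)^{O(md)}$ types so that, within a type, the functions $\min\{\epsilon,1\}$ differ by at most $\gamma$ at every labelled point of the unit ball.*

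*Proof.* Let $U_j$ be the set of points at least as close to $w_j$ as to every prototype of the other label. If $U_j$ misses $(-2,2)^d$, it does not affect $\min\{\epsilon,1\}$ on the unit ball. Otherwise we may replace it by the full-dimensional polytope $K=U_j\cap[-2,2]^d$.

Write $K=\{x: f_i(x)\ge0,\ i\le m'\}$ with $m'\le m+2d$, using the bisector constraints and the functions $2\pm x_l$. We omit the zero functions that arise from coinciding prototypes. The coefficients of each $f_i$ are polynomials of degree at most two in the prototypes.

*Coordinates adapted to $K$.* Let $s_i=\max_Kf_i>0$. Choose $d$ of the functions $f_i/s_i$ whose linear parts have maximal absolute determinant, and use them as coordinates $t$. Write $x=X(t)$ for the inverse map. In these coordinates $K$ lies in $[0,1]^d$.

By Cramer's rule and maximality, every $(f_i/s_i)\circ X$ has linear coefficients in $[-1,1]$. Its constant term is then at most $d+1$ in absolute value. Applying this to the functions $2+x_l$, for which $s_i\le4$, shows that the coefficients of $X$ are $O(d)$.

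Let $g_i$ be the positive multiple of $f_i\circ X$ whose largest absolute coefficient is $1$. Choose a maximizer of each $f_i$ on $K$, and let $X(t^\circ)$ be their average. Then
$$g_i(t^\circ)\ge\frac1{m'(d+1)}\qquad\text{for all } i.$$

*Definition of the type.* Put $\lambda=\gamma/(8\sqrt d)$ and $1/\delta=\lceil(m+2d)(d+1)^2/\lambda\rceil$. The type records:

- the labels, which prototypes coincide, and which $U_j$ meet $(-2,2)^d$;
- for each such $j$, the $d$ chosen indices;
- for each such $j$, all coefficients of $X$ and of the $g_i$, rounded down to multiples of $\delta$.

*Equal types give close polytopes.* Let $K',X',g_i'$ belong to the same $j$ in another NPC of the same type. For $X(t)\in K$ put $t'=(1-\lambda)t+\lambda t^\circ\in[0,1]^d$. Then
$$g_i'(t')\ge\frac{\lambda}{m'(d+1)}-(d+1)\delta\ge0,$$
so $X'(t')\in K'$. Since $K$ has diameter at most $4\sqrt d$,
$$\|X'(t')-X(t)\|\le\sqrt d\,(d+1)\delta+4\sqrt d\,\lambda\le\gamma .$$
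By symmetry, $K$ and $K'$ have Hausdorff distance at most $\gamma$. This gives the required bound on $\min\{\epsilon,1\}$.

*Counting the types.* The first two items have $(md)^{O(md)}$ possible values. Fix them. Treat the prototype coordinates and, for each $j$, the $d$ scales $s_i$ of the chosen functions as at most $2md$ free real variables.

For each $j$, the coefficients of $X$ and of $f_i\circ X$ are polynomials of degree $O(d)$ in these variables, divided by a common determinant. The rounding of $X$ is decided by comparing each coefficient with $O(d/\delta)$ multiples of $\delta$. The rounding of $g_i$ is decided by the signs of $a-\ell\delta a'$, where $a,a'$ range over the coefficients of $f_i\circ X$ and $\ell$ over the integers with $|\ell|\le1/\delta$.

After clearing denominators, the third item is therefore decided by the signs of $(md/\gamma)^{O(1)}$ polynomials of degree $O(d)$. By (T1), it has $(md/\gamma)^{O(md)}$ possible values. ∎

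To prove part (b), apply the lemma with $\gamma/2$ and fix one representative of each type. Suppose an NPC has $\epsilon\ge r$ on the sample and $\mathbb P(\epsilon<r-\gamma)>\eta$. Then its representative has $\epsilon\ge r-\gamma/2$ on the sample and $\mathbb P(\epsilon<r-\gamma/2)>\eta$.

For a fixed representative, this happens with probability at most $e^{-\eta n}$. A union bound over the types makes the total probability at most $0.1$ for some $\eta=O(md\log(md/\gamma)/n)$. ∎
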